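# Sharp Bounds on False Acceptance under Repeated Counterexample Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterexamples from a reused hidden test set can lead a coding agent to an inaccurate implementation that passes every test. For a population of $N$ cases, a tolerance $\rho$, and $r$ rounds of $k$ counterexamples, Kato (2026) shows that order $rk\log N/\rho$ tests suffice and gives an attack at order $rk/\rho$. We close this gap. The answer depends on the number $b$ of failing tests among which the evaluator may choose its reports. We bound the false-acceptance probability by an explicit multiple of a hypergeometric tail, and we show that the bound is attained, up to a factor $O(rk)$, after $b/k+O(\sqrt r\log(2rk))$ further rounds. This gives the leading constant of the required sample size for all fixed $k$ and $b$. Uniformly in the parameters, at constant confidence, the required size has order $\min\{N,\ \rho^{-1}rk\log(2\min\{b/k,r/\rho\})\}$. Also revealing the number of failed tests adds order $\rho^{-1}r\log r$ to the second term. Both upper bounds improve on those obtained from stable and unrestricted sample compression, and both have matching lower bounds.

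## 1 Introduction

A coding agent often improves an implementation by submitting it to a hidden test set, receiving a few failing cases, and trying again. The same tests then decide whether the implementation is accepted. Each report reveals part of the test set, so the evidence supplied by a final pass depends on the feedback that preceded it.

Kato (2026) studies this dependence as part of Generative Test-Driven Development (GTDD). The hidden tests are sampled from a population of $N$ cases, and an acceptance is false when the candidate fails on more than a fraction $\rho$ of that population. Kato's feedback-history theorem multiplies the error probability of one fixed candidate by the number of possible histories. After $r$ rounds with $k$ reports each, it guarantees error at most $\alpha$ with $O((rk\log N+\log(1/\alpha))/\rho)$ tests. The accompanying probing construction defeats about $rk/(2\rho)$ tests in a large population.

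These bounds differ by a factor $\log N$, which is large when the cases are traces or dialogues. They also do not distinguish an evaluator that returns its first $k$ failures from one that picks $k$ out of a shortlist, or from one that prints a test score as well. We determine the cost of each of these choices.

### 1.1 Contribution

We say that feedback has width $b$ if the $k$ reports are chosen from the first $b$ unreported failures in some priority order. The evaluator may also send one of $L$ side messages in each round. Let $n$ be the number of hidden tests, let $K=\lfloor\rho N\rfloor+1$, and let $V_r(n)$ be the worst-case probability of false acceptance. For $rk<n\le N-K$, our main result compares $V_r(n)$ with

$$
\Phi_r(n)=\min\Bigl\{1,\ \Bigl(L\tbinom bk\Bigr)^{r}\Pr\bigl(\mathrm{Hyp}(N,K+rk,n)\le rk\bigr)\Bigr\}.
$$

Theorems 3.5 and 3.6 give

$$
V_r(n)\le 2(rk+1)\,\Phi_r(n),\qquad V_{r'}(n)\ge\tfrac12\Phi_r(n),\qquad r'=r+b/k+O\bigl(\sqrt r\log(2rk)\bigr),
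$$

where the second inequality assumes $\rho\le1/2$ and $n\ge b+r'k$. Corollary 3.7 deduces that the required number of tests is asymptotic to $\kappa r/\rho$, where $\kappa\ge k$ solves $\kappa-k-k\log(\kappa/k)=\log\bigl(L\binom bk\bigr)$.

Theorem 3.10 determines the required size up to absolute constants jointly in all parameters, with and without test scores. Table 1 compares the resulting rates with earlier bounds.

| Feedback in each round | Kato (2026) | From compression bounds | This paper (tight) |
|---|---|---|---|
| First $k$ failures | $rk\log N$ | $rk$ | $rk$ |
| Any $k$ of the first $b$ | $rk\log N$ | $r\min\{b,\ k\log(r/\rho)\}$ | $rk\log(2\min\{b/k,\ r/\rho\})$ |
| First $k$ and the failure count | $rk\log N$ | $r(k+\log(r/\rho))$ | $r(k+\log r)$ |

*Table 1: Order of $\rho n$ for constant $\alpha$, $L=1$, and large $N$. The compression entry $rb$ also requires the choice to depend only on the shortlist. Our bound has no such restriction.*

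### 1.2 Related Work

The closest results come from adaptive data analysis, sample compression, and scenario optimization.

**Adaptive evaluation.** Kato's theorem applies the description-length argument of Dwork et al. (2015). We count only the histories that can occur when the test set lies between a random subset and a random superset. The subset follows the sampling method of Clarkson and Shor (1989), and the superset follows the ghost sample of Vapnik and Chervonenkis (1971).

**Sample compression.** The reported tests form a compression set for the final candidate. The bound of Littlestone and Warmuth (1986) therefore applies to every reporting rule, and Floyd and Warmuth (1995) show that its logarithm is necessary for general schemes. A scheme is stable if deleting unselected examples leaves its output unchanged. Bousquet et al. (2020) remove the logarithm for stable schemes, and Paccagnan and Tirlea (2026) establish tightness of the sharpest such bounds. The compression entries of Table 1 follow from these upper bounds, with scores treated as side information. For $b>k$, the reports need not form a stable scheme, and charging for the entire shortlist gives a cost linear in $b$. We show that the cost is logarithmic in $b/k$ and find its constant.

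**Scenario optimization.** Campi and Garatti (2008) obtain an exact binomial tail for convex scenario programs, and Calafiore (2026) extends it to abstract boundary schemes. Campi and Garatti (2011) multiply such a tail by a binomial coefficient in the different setting where sampled constraints are discarded. Propositions 3.3 and 3.4 below are finite-population counterparts of the classical binomial-tail and Littlestone–Warmuth bounds, and we include them as tools. The new results concern intermediate widths and scores.

**Reconstruction and coding.** Dinur and Nissim (2003) reconstruct data from subset counts, and Feldman, Frostig, and Hardt (2019) study overfitting through accuracy queries. Our score attack uses the random coin-weighing argument of Erdős and Rényi (1963). The lower bounds for general width use random coding (Shannon, 1948) and a standard survival estimate for branching processes, of the kind in Agresti (1975).

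## 2 Problem Setup

We use the hidden-test model of Kato (2026) and add one parameter, which measures the evaluator's freedom in choosing reports.

### 2.1 Evaluation Model

Let $\mathcal U$ be a population of $N$ cases and let $\rho\in(0,1)$. We identify a candidate with its failure set $F\subseteq\mathcal U$ and allow every subset, as in Kato's unrestricted casewise class. A candidate is *bad* if $|F|\ge K=\lfloor\rho N\rfloor+1$.

The hidden test set $S$ is a uniform $n$-subset of $\mathcal U$, and its elements are called *tests*. The agent submits candidates $F_1,\ldots,F_{r+1}$, where $r\ge1$, and receives a message $W_t$ after each round $t\le r$. Thus $r+1$ is Kato's horizon $T$. Candidate $F_t$ is accepted if $F_t\cap S=\varnothing$, and *false acceptance* is the event that some bad candidate is accepted. This event is impossible when $n>N-K$, so all probability bounds below assume $n\le N-K$.

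Logarithms are natural unless a base is shown. We write $\mathrm{Hyp}(N,m,n)$ for the size of the intersection of a fixed $m$-set with a uniform $n$-subset of an $N$-set. For an integer $d\ge0$, define

$$
q_d(n)=\Pr\bigl(\mathrm{Hyp}(N,\min\{N,K+d\},n)\le d\bigr).
$$

This quantity is nondecreasing in $d$ and nonincreasing in $n$. The value $q_0(n)=\binom{N-n}{K}/\binom NK$ is Kato's bound for one fixed candidate.

### 2.2 Feedback Rules

**Assumption 2.1 (Feedback of width $b$).** Fix integers $1\le k\le b$ and $L\ge1$. A variable $\xi$, independent of $S$, contains all randomness of the agent and the evaluator. Given $\xi$, the messages $W_1,\ldots,W_{t-1}$ determine $F_t$ and a total order on $\mathcal U$, called the priority order. Let $X_t$ consist of the tests in $F_t$ that have not yet been reported. Message $W_t$ contains a report $E_t\subseteq X_t$ and one of $L$ side messages. The report has $\min\{k,|X_t|\}$ elements, all among the first $b$ elements of $X_t$. Subject to this condition, $W_t$ may depend arbitrarily on $S$ and $\xi$.

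Width $b=k$ means reporting the first $k$ failures, and width $b\ge n$ permits any selection. An evaluator that shortlists the $4k$ shortest failing traces and then picks $k$ of them has width $4k$. Throughout, we write

$$
d=rk,\qquad A=L\binom bk,\qquad \Phi_r(n)=\min\{1,\ A^r q_{rk}(n)\}.
$$

**Test scores.** In the model *with scores*, $W_t$ also contains an integer $s_t(S)$. The function $s_t$ is defined on all $n$-subsets, is determined by $\xi$ and the earlier messages, and changes by at most one when a test is replaced. The main example is the number $|F_t\cap S|$ of failed tests.

### 2.3 Evaluation Criteria

Let $V_r(n)$ be the supremum of the false-acceptance probability over all agents and evaluators satisfying Assumption 2.1, and let $V_r^{\mathrm{sc}}(n)$ be the corresponding supremum with scores. Both are nondecreasing in $r$. For an error target $\alpha$, let $n_*$ and $n_*^{\mathrm{sc}}$ be the smallest sample sizes at which the respective suprema are at most $\alpha$.

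The upper bounds remain valid under any stopping rule. Whenever one of our lower-bound constructions succeeds, every candidate it submits is bad. The lower bounds therefore also hold when development stops at the first acceptance.

## 3 Theoretical Analysis

We first refine the count of feedback histories and treat the two extreme widths. We then give matching bounds for general width, analyze scores, and derive the required sample size. The longer proofs are in the appendices.

### 3.1 Histories between Nested Sets

Fix $\xi$. Each test set $S$ then determines a history $(W_1,\ldots,W_r)$ and a set $E(S)=E_1\cup\cdots\cup E_r$ of at most $d$ reported tests. We call $S$ *compatible* with a pair $Y\subseteq Z\subseteq\mathcal U$ if

$$
E(S)\subseteq Y\subseteq S\subseteq Z.
$$

**Lemma 3.1 (Local history bound).** Let $u,v,j$ be integers with $d\le u\le n$, $0\le j\le v\le N-n$, and $j\le K$. Suppose that, for every $\xi$ and every pair with $|Y|=u$ and $|Z|=n+v$, the compatible test sets produce at most $H$ histories. Then

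$$
\Pr(\text{false acceptance})\le H\cdot\frac{\binom nd}{\binom ud}\cdot\frac{\binom vj}{\binom{n-u+v}{j}}\cdot\frac1{\Pr\bigl(\mathrm{Hyp}(N-n,K,v)\ge j\bigr)}.\tag{1}
$$

*Proof.* Condition on $\xi$. The history determines acceptance in each round $t\le r$, because $F_t$ is accepted exactly when $E_t$ is empty and $F_t$ contains no earlier report. Let $F(S)$ be the first bad candidate accepted in these rounds, or $F_{r+1}$ if there is none. Then $F(S)$ is a function of the history, and false acceptance is the event

$$
\mathcal E=\{|F(S)|\ge K,\ F(S)\cap S=\varnothing\}.
$$

Given $S$, draw a uniform $u$-subset $Y$ of $S$. Independently, form $Z$ by adding to $S$ a uniform $v$-subset of $\mathcal U\setminus S$. Let $\mathcal E'$ be the event that $\mathcal E$ holds, $E(S)\subseteq Y$, and $|F(S)\cap Z|\ge j$. Since $|E(S)|\le d$, conditioning on $S$ gives

$$
\Pr(\mathcal E')\ge\Pr(\mathcal E)\cdot\frac{\binom ud}{\binom nd}\cdot\Pr\bigl(\mathrm{Hyp}(N-n,K,v)\ge j\bigr).
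$$

The triple $(Y,S,Z)$ is uniform among nested triples of these sizes. Given $(Y,Z)$, the set $Z\setminus S$ is therefore a uniform $v$-subset of $Z\setminus Y$, which has $n-u+v$ elements. On $\mathcal E'$, the set $F(S)\cap Z$ belongs to a list of at most $H$ sets determined by $(Y,Z)$, has at least $j$ elements, and is contained in $Z\setminus S$. Each listed set of size at least $j$ is contained in $Z\setminus S$ with probability at most $\binom vj/\binom{n-u+v}{j}$. A union bound proves (1). ∎

With $Y=\varnothing$, $Z=\mathcal U$, and all feedback treated as side messages, this argument reduces to the usual description-length bound. The gain comes from the much smaller count that is available for other pairs.

**Lemma 3.2 (Number of compatible histories).** Under Assumption 2.1, one may take $H=A^r$ without scores and $H=(A(v+1))^r$ with scores. If $u=d$ and there are no scores, one may also take $H=L^r\,d!/(k!)^r$.

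*Proof.* Consider compatible test sets that share their first $t-1$ messages. They share $F_t$, the priority order, and the set $X$ of unreported elements of $Y\cap F_t$. For each of them, $E_t\subseteq X\subseteq X_t$.

If $|X|<k$, then $|E_t|<k$, which forces $E_t=X_t=X$. If $|X|\ge k$, then $|E_t|=k$. Each element of $E_t$ has fewer than $b$ predecessors in $X_t$, and hence fewer than $b$ in $X$. There are thus at most $\binom bk$ possible reports and $L$ side messages. Two $n$-subsets of $Z$ differ by at most $v$ replacements, so the score takes at most $v+1$ values. Multiplying over rounds gives the first two claims.

If $u=d$, a report of size $k$ that follows $i$ earlier reports of size $k$ has at most $\binom{d-ik}{k}$ possible values. The number of leaves of a finite tree is at most the largest product of branching numbers along a path. Here that product is at most $L^r\prod_{i<r}\binom{d-ik}{k}=L^r d!/(k!)^r$. ∎

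### 3.2 The Two Extreme Widths

For the narrowest rules, the false-acceptance probability can be computed exactly, and no evaluator in the model does better.

**Proposition 3.3 (Reporting the first failures).** Against every evaluator satisfying Assumption 2.1, some agent achieves false acceptance with probability at least $q_d(n)$. If $b=k$ and $L=1$, then $V_r(n)=q_d(n)$.

*Proof.* Fix a set $G$ of size $\min\{N,K+d\}$. In each round, submit $G$ with the reported tests removed. These candidates are bad, because at most $\min\{d,n\}$ cases are removed. If $|G\cap S|\le d$, all tests in $G$ are reported within $r$ rounds, and the last candidate passes. This event has probability $q_d(n)$.

For the converse, fix $\xi$ and simulate round $t$ as follows. Examine the previously unexamined cases of $F_t$ in priority order, asking whether each is a test. Stop after $k$ positive answers or when no case remains. Each case examined is determined by earlier answers, so the answers are distributed as draws without replacement.

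When a bad candidate is accepted, all its failures have received negative answers, and at most $d$ positive answers have occurred. If we go on to examine the whole population, the first $\min\{N,K+d\}$ answers therefore contain at most $d$ positives. This event has probability $q_d(n)$. ∎

For the widest rules, a random codebook nearly attains the compression bound.

**Proposition 3.4 (Free selection).** Suppose $n>d$, and define

$$
M=L^r\prod_{s=0}^{r-1}\binom{\min\{b,n-sk\}}{k},\qquad p=\frac{\binom{N-n}{K}}{\binom{N-d}{K}}.
$$

Then $V_r(n)\ge1-e^{-Mp}$. If $b\ge n$, then also $V_r(n)\le Mp$.

*Proof.* Let the agent submit $\mathcal U$ for $r$ rounds under a fixed priority order. Every $S$ then admits exactly $M$ histories. Using $\xi$, assign to each conceivable history an independent uniform $K$-subset of the $N-d$ cases it does not report. The agent's last candidate is the set assigned to the observed history.

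The evaluator chooses an admissible history whose set avoids $S$, if one exists. For every $S$, this succeeds with probability $1-(1-p)^M\ge1-e^{-Mp}$. The upper bound follows from Lemmas 3.1 and 3.2 with $u=d$, $v=N-n$, and $j=K$. ∎

### 3.3 Error Bounds for General Width

The preceding constructions exploit different effects. The first removes reported tests from a candidate, while the second uses the choice of reports to communicate. The next two theorems show that these effects multiply.

**Theorem 3.5 (Upper bound).** Under Assumption 2.1, we have

$$
V_r(n)\le2(d+1)\,\Phi_r(n).
$$

The proof uses an elementary fact about a nonnegative integer-valued variable $\zeta$:

$$
\max_i\Pr(\zeta=i)\ge\frac1{2\,\mathbb E\zeta+1}.\tag{2}
$$

Indeed, suppose every atom has mass at most $p$, and add an independent uniform variable on $[0,1]$. The sum has density at most $p$ on $[0,\infty)$, so its mean $\mathbb E\zeta+1/2$ is at least $1/(2p)$.

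*Proof of Theorem 3.5.* If $n\le d$, then $q_d(n)=1$, so assume $n>d$. For $d\le u\le N-K$, put

$$
\pi(u)=\frac{\binom ud\binom{N-u}{K}}{\binom N{K+d}}=\Pr\bigl(\mathrm{Hyp}(N,K+d,u)=d\bigr).
$$

Lemmas 3.1 and 3.2, with $v=N-n$ and $j=K$, give

$$
V_r(n)\le A^r\,\frac{\pi(n)}{\pi(u)}\qquad(d\le u\le n).\tag{3}
$$

Let $u^*$ maximize $\pi$, and put $\lambda=(N+1)/(K+d+1)$. Choose a uniform $(K+d+1)$-subset of $\{0,\ldots,N\}$, and write its $(d+1)$-th smallest element as $d+\zeta$. Direct counting gives $\Pr(d+\zeta=u)=\pi(u)/\lambda$. The variable $\zeta$ is the total length of the first $d+1$ of $K+d+2$ exchangeable gaps, so

$$
\mathbb E\zeta=\frac{(d+1)(N-K-d)}{K+d+2}\le(d+1)(\lambda-1).
$$

By (2), we obtain

$$
\pi(u^*)\ge\frac{\lambda}{2(d+1)(\lambda-1)+1}\ge\frac1{2(d+1)}.
$$

If $u^*\le n$, the result follows from (3), $\pi(n)\le q_d(n)$, and $V_r(n)\le1$. If $u^*>n$, then $q_d(n)\ge q_d(u^*)\ge\pi(u^*)$, so the claimed bound is at least one. ∎

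**A matching construction.** Attaining this bound requires almost every report to serve both purposes. We divide development into stages. The reports of one stage remove tests from regions selected earlier, and the choice among those reports selects the next region. The number of selected tests that remain unreported stays small, so a short final phase removes them.

**Theorem 3.6 (Lower bound).** There is an absolute constant $C$ such that the following holds. If $\rho\le1/2$, the integer $r'$ satisfies $r'\ge r+b/k+C\sqrt r\log(2rk)$, and $b+r'k\le n\le N-K$, then

$$
V_{r'}(n)\ge\tfrac12\,\Phi_r(n).
$$

Appendix A gives the proof. The number of additional rounds does not depend on $N$, $n$, $\rho$, or $L$. For fixed $k$ and $b$ it is $o(r)$, which determines the leading constant.

**Corollary 3.7 (Leading constant).** Fix $k$, $b$, $L$, and $\alpha\in(0,1/2)$. Let $\kappa\ge k$ be the solution of

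$$
\kappa-k-k\log(\kappa/k)=\log\Bigl(L\binom bk\Bigr).
$$

Along any sequence with $r\to\infty$, $\rho\to0$, and $\rho N/r\to\infty$, we have

$$
n_*=(\kappa+o(1))\,\frac r\rho.
$$

### 3.4 Error Bounds with Test Scores

A failure count can take $n+1$ values. Within the superset of Lemma 3.1 it takes at most $v+1$ values, and $v$ can be chosen of order $\rho n$. This removes the factor $\log(1/\rho)$ from the cost of a score.

**Theorem 3.8 (Upper bound with scores).** We have

$$
V_r^{\mathrm{sc}}(n)\le2\,(4r)^rA^r4^d\,e^{-\rho n/10}.
$$

The same bound without the factor $(4r)^r$ holds for $V_r(n)$.

*Proof.* Both bounds exceed one when $n<4d$, so assume $n\ge4d$. Apply Lemma 3.1 with $u=\lceil n/2\rceil$ and $v=j=\lfloor\rho n/4\rfloor$, noting that $j\le K\le N-n$. Since $u-d\ge n/4$, we have $\binom nd/\binom ud\le4^d$.

The last two factors of (1) equal one if $j=0$. Otherwise, their product is

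$$
\frac{\binom{N-n}{j}}{\binom Kj\binom{n-u+j}{j}}
\le\frac{N^j/j!}{(K/j)^j\,(n/2)^j/j!}
\le\Bigl(\frac{2j}{\rho n}\Bigr)^j\le2^{-j}.
$$

Lemma 3.2 now gives $V_r(n)\le A^r4^d2^{-j}$ and $V_r^{\mathrm{sc}}(n)\le(j+1)^rA^r4^d2^{-j}$. Applying $y\le e^{y-1}$ at $y=(j+1)/(4r)$ gives $(j+1)^r\le(4r)^re^{j/4}$. Finally, $2^{-j}e^{j/4}\le e^{-2j/5}\le2e^{-\rho n/10}$. ∎

The remaining cost of order $r\log r$ is necessary for every evaluator that reveals the failure count, whichever counterexamples it chooses.

**Proposition 3.9 (Lower bound with scores).** There is an absolute constant $r_0$ with the following property. Suppose that $r\ge r_0$, $\rho\le1/8$, $N\ge1/\rho$, $n\le N/16$, and $\rho n\le m_0/64$, where $m_0=\lfloor(r\log_2r)/16\rfloor$. Then an agent that observes only the numbers of failed tests achieves false acceptance with probability at least $1/2$.

Appendix B gives the proof.

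### 3.5 Required Sample Size

The preceding bounds combine into one formula, whose terms account for reports, side messages, and confidence.

**Theorem 3.10 (Sample size in all regimes).** Let $\rho\le1/8$, $N\ge1/\rho$, and $\alpha\in(0,1/2)$. Put $\beta=\min\{b/k,\ r/\rho\}$ and

$$
\Gamma=rk\log(2\beta)+r\log L+\log(1/\alpha).
$$

Then, with absolute implied constants,

$$
n_*=\Theta\Bigl(\min\Bigl\{N,\ \frac\Gamma\rho\Bigr\}\Bigr),\qquad
n_*^{\mathrm{sc}}=\Theta\Bigl(\min\Bigl\{N,\ \frac{\Gamma+r\log r}\rho\Bigr\}\Bigr).
$$

The proof is in Appendix B. The population size enters only through the option of testing almost every case.

*Remark (Withheld reports).* Suppose that the evaluator may report fewer than $k$ of the available failures and announces acceptance separately. The count in Lemma 3.2 then holds with $A$ replaced by $2L\sum_{i\le k}\binom bi\le2L(eb/k)^k$. Theorems 3.5 and 3.8 hold with the same replacement, and Theorem 3.10 is unchanged. With $b=N$, this covers every rule that returns at most $k$ previously unreported failing tests and an acceptance bit.

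## 4 Exact Numerical Analysis

We evaluate the formulas at Kato's parameters $N=500$, $\rho=\alpha=0.05$, $k=6$, and $r=3$, with $L=1$. Here $K=26$ and $d=18$. Kato's history bound requires $473$ tests when the other feedback determines the acceptance bit.

**Reporting the first failures.** Proposition 3.3 gives $V_3(n)=\Pr(\mathrm{Hyp}(500,44,n)\le18)$. This is approximately $0.0509$ at $n=269$ and $0.0480$ at $n=270$. Hence exactly $270$ tests are required.

**Free selection.** For $b=N$, the quantity $Mp$ in Proposition 3.4 is approximately $0.138$ at $n=472$ and $0.010$ at $n=473$. It is log-concave in $n$ and at least one at $n=d$. Thus $V_3(n)>0.12$ for every $n\le472$, and exactly $473$ tests are required. In this small population, Kato's value is optimal for unrestricted rules, so the reduction to $270$ comes entirely from the reporting rule.

**Long development.** For $k=L=1$, the constant $\kappa$ of Corollary 3.7 is $1$ at $b=1$. It is approximately $2.68$, $4.89$, and $7.64$ at $b=2$, $10$, and $100$, respectively.

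## 5 Discussion

The bounds separate the cost of giving counterexamples from the cost of choosing among them.

**Design of feedback.** Among evaluators that return $k$ new failures whenever they are available, returning the first $k$ in a priority order minimizes worst-case false acceptance. A shortlist of size $O(k)$ costs only a constant factor. Failure counts also cost only a constant factor when $k$ is at least of order $\log r$, but they dominate when few counterexamples are returned over many rounds.

**Scope.** The constructions of Proposition 3.4 and Theorem 3.6 use an evaluator that cooperates with the agent. They show that the guarantees cannot be improved from knowledge of $k$, $b$, and $L$ alone, although a particular rule of width $b$ may be safer. The attacks of Propositions 3.3 and 3.9 need no cooperation. With scores, we determine the order of the sample size but not its leading constant. All results concern acceptance with zero observed failures.

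## 6 Conclusion

We replaced the global count of feedback histories by a count between two nested random sets. The resulting bounds remove the factor $\log N$ from the guarantee for reused hidden tests and improve the compression bounds for shortlists and scores. Matching constructions give the order of the required sample size and, for fixed reporting parameters without scores, its leading constant.

## Appendix A: Proofs for General Width

The lower bound is a branching process on feedback histories. The leading constant then follows by evaluating the hypergeometric tail.

### Proof of Theorem 3.6

If $A=1$, the result follows from Proposition 3.3, so assume $A\ge2$. Put

$$
g=\lceil\sqrt r\rceil,\qquad a=gk,\qquad D=g^2k,\qquad \Phi=\min\{1,A^{g^2}q_D(n)\}\ge\Phi_r(n).
$$

Let $h$ be the least integer such that

$$
2^h\ge4g(D+1)^2\bigl(2(a+1)^2\bigr)^g.\tag{4}
$$

We will use at most $h+g^2+g+\lceil b/k\rceil$ feedback rounds. Since $h=O(\sqrt r\log(2rk))$, this number is at most $r'$ for a suitable $C$. The hypothesis on $n$ gives $D<n\le N-K$, and it ensures that at least $b$ tests remain unreported in every round. Each submission of $\mathcal U$ therefore admits exactly $A$ messages.

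We fix $S$ and show that the construction succeeds with probability at least $\Phi/2$ over $\xi$.

**Step 1: Reduction to a point probability.** Suppose first that $n(K+D)<DN$. Then $\mathrm{Hyp}(N,K+D,n)$ has mean less than $D$, and Markov's inequality gives $q_D(n)\ge1/(D+1)$.

Let the agent submit $\mathcal U$ for $h$ rounds, and assign an independent uniform $(K+D)$-set to each conceivable history. By (4), with probability at least $1/2$, one of the $A^h$ admissible histories has a set containing at most $D$ tests. The evaluator follows that history. The agent then removes the tests from that set in $g^2$ rounds, as in Proposition 3.3, and is falsely accepted.

From now on, assume $n(K+D)\ge DN$. On the support of $\mathrm{Hyp}(N,K+D,n)$, the ratio of the probabilities at $i$ and $i-1$ is

$$
\frac{(n-i+1)(K+D-i+1)}{i\,(N-n-K-D+i)}.
$$

This ratio decreases with $i$. At $i=D$, its numerator is at least its denominator, because $(n-D)K\ge D(N-n-K)$. The probabilities are thus nondecreasing on $\{0,\ldots,D\}$, and

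$$
\pi:=\frac{\binom{K+D}{D}\binom{N-K-D}{n-D}}{\binom Nn}\ge\frac{q_D(n)}{D+1}.\tag{5}
$$

**Step 2: The strategy.** Let $K_i=\lfloor iK/g\rfloor$ and $w_i=K_i-K_{i-1}$. The agent submits $\mathcal U$ in all feedback rounds. There are $g$ stages. The first lasts $h+g$ rounds, and each later stage lasts $g$ rounds.

Using $\xi$, attach a set of $a+w_i$ cases to each conceivable history that ends at stage $i$. Choose this set uniformly from the cases outside the sets attached to the prefixes of that history. Given the attachments of earlier stages, the choices at stage $i$ are independent. This codebook does not depend on $S$.

Along a history, a case is *marked* once it belongs to the set attached to a completed stage. The priority order places marked cases first and otherwise follows a fixed order. It is determined by $\xi$ and the earlier messages, as Assumption 2.1 requires.

Call a history *good* if it is admissible for $S$ and each of its attached sets contains exactly $a$ tests. If a good history of $g$ stages exists, the evaluator follows it. Otherwise, it behaves in any admissible way.

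Along a good history, at most $a+b$ marked tests are unreported at the end of each stage. This holds after the first stage, when only $a$ tests are marked. During a later stage, the number never increases, and it falls by $k$ in every round in which it is at least $b$. After $g$ rounds it is therefore at most $b$, and the newly attached set adds at most $a$.

After the last stage, the evaluator reports the first $k$ failures for $g+\lceil b/k\rceil$ more rounds. This reports every remaining marked test. The agent then submits the marked cases that have not been reported. There are exactly $\sum_iw_i=K$ of them, and none is a test. It remains to bound the probability that a good history of $g$ stages exists.

**Step 3: Survival.** A good history of $i-1$ stages has $B_i$ admissible extensions through stage $i$, where $B_1=A^{h+g}$ and $B_i=A^g$ for $i\ge2$. Its unmarked cases consist of $n-(i-1)a$ tests and $N-n-K_{i-1}$ other cases. Given its attached sets, each extension is therefore good independently, with a probability $p_i>0$ that depends only on $i$. Distinct extensions have conditionally independent subtrees.

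Let $y_i$ be the probability that a good history of $i$ stages extends to a good history of $g$ stages. Then $y_g=1$ and $y_{i-1}=1-(1-p_iy_i)^{B_i}$. The inequality $(1-x)^B\le1/(1+Bx)$ gives $1/y_{i-1}\le1+1/(B_ip_iy_i)$. Iterating, we obtain

$$
\frac1{y_0}\le1+\sum_{s=1}^g\frac1{A^{h+gs}P_s},\qquad P_s=p_1\cdots p_s.\tag{6}
$$

The product $P_s$ is the probability that $s$ disjoint random sets of the prescribed sizes each contain $a$ tests. By symmetry,

$$
P_s=\frac{\binom{N-sa-K_s}{n-sa}}{\binom Nn}\prod_{i=1}^s\binom{a+w_i}{a}.\tag{7}
$$

**Step 4: A lower bound on $P_s$.** Put $\theta=s/g$ and $I(x,y)=\int_0^1t^x(1-t)^y\,dt$. For nonnegative integers, $1/I(x,y)=(x+y+1)\binom{x+y}{x}$. Since $I$ is decreasing in $y$ and $K_s\le\theta K$, Hölder's inequality gives

$$
I(n-sa,\,N-n-K_s)\le I(n,N-n)^{1-\theta}\,I(n-D,\,N-n-K)^{\theta}.
$$

Writing $\gamma=(N-K-D+1)/(N+1)$, we deduce

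$$
\frac{\binom{N-sa-K_s}{n-sa}}{\binom Nn}
\ge\frac{I(n,N-n)}{I(n-sa,\,N-n-K_s)}
\ge\Biggl(\gamma\,\frac{\binom{N-K-D}{n-D}}{\binom Nn}\Biggr)^{\theta}.\tag{8}
$$

Because $\rho\le1/2$, we have $(N-K-D+1)(D+1)\ge N-K+1\ge(N+1)/4$. Hence $\gamma\ge1/(4(D+1))$.

For the other factors of (7), put $w=w_i+1\ge K/g$ and $t=a/(a+w)$. The binomial distribution with $a+w$ trials and success probability $t$ has mean and mode $a$. By (2), $\binom{a+w}{a}t^a(1-t)^w\ge1/(2a+1)$. Also $\binom{K+D}{D}t^D(1-t)^K\le1$. Therefore

$$
\binom{K+D}{D}^{1/g}\le t^{-a}(1-t)^{-w}\le(2a+1)\binom{a+w}{a}\le2(a+1)^2\binom{a+w_i}{a}.\tag{9}
$$

Equations (7)–(9) give $P_s\ge(\gamma\pi)^\theta(2(a+1)^2)^{-g}$. Using (4), (5), and $x^\theta\ge\min\{1,x\}$, we obtain

$$
A^{h+gs}P_s\ge\frac{2^h}{(2(a+1)^2)^g}\Biggl(\frac{A^{g^2}q_D(n)}{4(D+1)^2}\Biggr)^{\theta}\ge g\,\Phi.
$$

By (6), $1/y_0\le1+1/\Phi\le2/\Phi$, which completes the proof. ∎

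### Proof of Corollary 3.7

Write $\psi(x)=x-k-k\log(x/k)$, which increases from zero on $[k,\infty)$. Fix $x>k$, and let $n=(x+o(1))r/\rho$ and $d'=(k+o(1))r$ be integers. The ratios $d'/K$, $d'/n$, $K/N$, and $n/N$ tend to zero, and $nK/N=(x+o(1))r$. Let $(y)_i$ denote the falling factorial. Uniformly for $0\le i\le d'$, we have

$$
\Pr\bigl(\mathrm{Hyp}(N,K+d',n)=i\bigr)
=\binom{K+d'}{i}\frac{(n)_i}{(N)_i}\cdot\frac{(N-n)_{K+d'-i}}{(N-i)_{K+d'-i}}
=\frac{(xr)^i}{i!}\,e^{-xr+o(r)}.
$$

For large $r$, the term $(xr)^i/i!$ is largest at $i=d'$ in this range. Stirling's formula gives

$$
\log q_{d'}(n)=-r\psi(x)+o(r).\tag{10}
$$

If $x>\kappa$, Theorem 3.5 and (10) imply $V_r(\lceil xr/\rho\rceil)\to0$. This proves the upper bound on $n_*$.

For the lower bound, fix $0<x'<k$. At $n=\lfloor x'r/\rho\rfloor$, the variable $\mathrm{Hyp}(N,K+d,n)$ has mean $(x'+o(1))r$ and variance at most its mean. Chebyshev's inequality gives $q_d(n)\to1$. By monotonicity of $q_d$ and Proposition 3.3, eventually $V_r(n)>\alpha$ for every $n\le x'r/\rho$. This settles the case $A=1$, where $\kappa=k$.

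If $A\ge2$, also fix $x\in(k,\kappa)$, and let $r_1=r-\lceil r^{2/3}\rceil$. By (10) and monotonicity in $n$, eventually $\Phi_{r_1}(n)=1$ for every $n\le xr/\rho$. Theorem 3.6, applied with $(r_1,r)$ in place of $(r,r')$, gives $V_r(n)\ge1/2$ whenever $b+rk\le n\le xr/\rho$. The preceding paragraph covers all smaller $n$, because eventually $b+rk\le x'r/\rho$. Letting $x$ increase to $\kappa$ proves the claim. ∎

## Appendix B: Proofs for Scores and Sample Size

The score attack locates regions that contain no tests. The sample-size theorem combines it with the bounds of Section 3.

### Proof of Proposition 3.9

Put $m=\min\{2K,m_0\}$ and $w=\lceil2K/m\rceil$. Since $K\le2\rho N$, we have $2K\le mw\le4K\le N$. Fix $m$ disjoint cells of $w$ cases each, and let $x_i$ be the number of tests in cell $i$. Then

$$
\mathbb E\sum_ix_i\le\frac{4Kn}N\le\min\{K/4,\ 8\rho n\}\le\frac m8.
$$

With probability at least $3/4$, we therefore have $\sum_ix_i\le m/2$. On this event, at least $m/2$ cells contain no test, and their union is a bad candidate that passes. It suffices to recover $x$ with conditional probability at least $3/4$.

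In round $t\le r$, draw an independent uniform subset $J_t\subseteq\{1,\ldots,m\}$. Submit the union of the corresponding cells or its complement in $\mathcal U$, whichever is larger. This candidate is bad. Since $n$ is known, its failure count determines $\sum_{i\in J_t}x_i$. The agent looks for a nonnegative integer vector of total at most $m$ that agrees with all these sums. There are $\binom{2m}{m}\le4^m$ vectors of total at most $m$.

We use the theorem of Erdős (1945) that, for any $s$ nonzero real numbers, at most $\binom{s}{\lfloor s/2\rfloor}$ of the $2^s$ subset sums take a given value. A vector that differs from $x$ in $s\ge1$ coordinates thus agrees with one observation with probability at most

$$
2^{-s}\binom{s}{\lfloor s/2\rfloor}\le\min\{1/2,\ s^{-1/2}\}.
$$

At most $(m+1)^{2\sqrt r}$ competing vectors have $s\le\sqrt r$, because each is specified by $\lfloor\sqrt r\rfloor$ pairs of a coordinate and a value. The probability that some incorrect vector agrees with all observations is therefore at most

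$$
(m_0+1)^{2\sqrt r}\,2^{-r}+4^{m_0}r^{-r/4}.
$$

The first term tends to zero, and the second is at most $r^{-r/8}$. Their sum is at most $1/4$ for $r\ge r_0$. ∎

### Proof of Theorem 3.10

Let $\sigma=0$ without scores and $\sigma=1$ with scores. Write $V$ for the corresponding supremum, and put $\Gamma_\sigma=\Gamma+\sigma r\log r$.

**Upper bound.** The size $N-K+1\le N$ always suffices. Suppose that $200\,\Gamma_\sigma/\rho\le n\le N-K$. Then $n\ge k$, and replacing $b$ by $b'=\min\{b,n\}$ does not change the model. We claim that

$$
r\log\binom{b'}{k}\le d\log(20\beta)+\frac{\rho n}{20}.
$$

If $\beta=b/k$, this follows from $\binom{b'}k\le(eb/k)^k$. If $\beta=r/\rho$, it follows from $\binom{b'}k\le(en/k)^k$, the identity $en/k=20\beta\cdot e\rho n/(20d)$, and the inequality $\log(ey)\le y$.

Theorem 3.8 and $2\cdot4^r\le8^d$ now give

$$
\log V\le d\log(640\beta)+r\log L+\sigma r\log r-\frac{\rho n}{20}.
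$$

Since $\beta\ge1$, we have $640\beta\le(2\beta)^{10}$. The right-hand side is thus at most $10(\Gamma_\sigma-\log(1/\alpha))-10\Gamma_\sigma\le\log\alpha$.

**Lower bound.** Let $c>0$ be a sufficiently small absolute constant, and suppose $n\le c\min\{N,\Gamma_\sigma/\rho\}$. We show that $V>\alpha$. We have $n\le N/16$ and $K\le2\rho N$.

If $\rho n\le d/8$, the hypergeometric variable defining $q_d(n)$ has mean at most $2\rho n+d/16\le d/2$. Markov's inequality and Proposition 3.3 then give $V\ge1/2$. We may therefore assume

$$
\rho n>d/8,\tag{11}
$$

which implies $n>d$. Since $K/(N-n)\le3\rho\le1/2$, the quantity $p$ in Proposition 3.4 satisfies

$$
p\ge q_0(n)\ge\Bigl(1-\frac K{N-n}\Bigr)^n\ge e^{-6\rho n}.\tag{12}
$$

One of the four terms of $\Gamma_\sigma$ is at least $\rho n/(4c)$. We consider each possibility.

1. *The term $\log(1/\alpha)$.* For $c<1/24$, Proposition 3.3 and (12) give $V\ge q_0(n)>\alpha$.

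2. *The term $r\log L$.* Here $M\ge L^r\ge e^{6\rho n}$. Thus $Mp\ge1$, and Proposition 3.4 gives $V\ge1-1/e$.

3. *The term $d\log(2\beta)$.* By (11), $\log(2\beta)>1/(32c)$, so $\beta\ge512$ for small $c$. At least $r/2$ of the indices $s\in\{0,\ldots,r-1\}$ satisfy $s\le r/2$. For each of them, (11) gives $(n-sk)/k\ge n/(2k)>r/(16\rho)$, and hence $\min\{b,n-sk\}/k\ge\beta/16$. Using $\binom yk\ge(y/k)^k$, we obtain
$$
M\ge(\beta/16)^{d/2}\ge(2\beta)^{d/4}\ge e^{6\rho n}.
$$
Proposition 3.4 again gives $V\ge1-1/e$.

4. *The term $\sigma r\log r$.* Here $\sigma=1$. By (11) and $d\ge r$, we have $\log r>1/(32c)$. For small $c$, this gives $r\ge r_0$ and $\rho n\le4cr\log r\le m_0/64$. Proposition 3.9 gives $V\ge1/2$.

In every case $V>\alpha$, which proves the lower bound. ∎
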